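# How Much Harder Is Online Set Multi-cover Than Online Set Cover on the Same Set System?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set system has $n$ elements and $m$ sets. In the *online weighted set multi-cover problem*, the sets have costs, and each arriving element $e$ must be covered by $r_e\le R$ different sets. The case $R=1$ is online set cover. The known worst-case upper bounds for the two problems have the same order.

We compare the problems on a single set system that is known in advance, taking the worst case over costs and allowing unlimited running time. If fractional set cover has competitive ratio $\phi$, then fractional multi-cover has ratio $O(\phi^2\log R)$ for $R\ge2$. If randomized set cover has ratio $\rho$, then randomized multi-cover has ratio $2^{O(\rho\log 2\rho)}R^5$. A dependence on $R$ is necessary. We construct systems on which the ratios of set cover and multi-cover are $O(1)$ and $\Omega(\log\log m)$, and systems on which they are $O((\log\log m)^5)$ and $\Omega(\log m)$. The latter show that $\log R$ in the fractional bound cannot be replaced by $(\log R)^{1-\varepsilon}$.

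## 1 Introduction

A *set system* is a ground set $\mathcal U$ of $n$ elements together with a family $\mathcal S$ of $m$ subsets, where repetitions are allowed. Let $\mathcal S_e$ be the family of sets that contain $e$. An instance of the *weighted set multi-cover* problem adds costs $c_S>0$ and integer requirements $1\le r_e\le|\mathcal S_e|$. It asks for a cheapest subfamily that has at least $r_e$ members in each $\mathcal S_e$. Set cover is the case where every $r_e$ is 1.

In the *online* problem, the system, costs and requirements are known, and an unknown sequence of distinct elements arrives. Each requirement must be met when its element arrives, and purchases are irrevocable. A *fractional* algorithm instead maintains a nondecreasing vector $x\in[0,1]^{\mathcal S}$ with $\sum_{S\ni e}x_S\ge r_e$ for the arrived elements. Let $OPT$ and $LP$ denote the integral and fractional offline optima for these elements.

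We attach competitive ratios to the set system itself. Let $\rho_R$ be the least $\beta$ such that, for all costs and all requirements at most $R$, some randomized online algorithm is always feasible and has expected cost at most $\beta\cdot OPT$ on every fixed sequence. Define $\phi_R$ in the same way, with fractional algorithms and the bound $\beta\cdot LP$. Running time is unrestricted. We allow no additive term, since it could absorb the cost of the whole system.

Alon et al. [1] give an $O(\log m\log n)$-competitive algorithm for online set cover. Randomized algorithms for multi-cover with this guarantee, or refinements of it, are due to Alon, Azar and Gutner [2], Berman and DasGupta [4], and Gupta and Nagarajan [13]. Chen, Li, Qi, Liu and Tang [9], whose paper is our starting point, use the primal-dual method to obtain the ratios $2(1+\ln m)$ for fractional and $8(1+\ln m)\ln n$ for randomized multi-cover. Thus the requirements leave the order of the general bounds unchanged. However, structured systems often admit better set cover algorithms [5, 10]. We ask: *if a set system is easy for online set cover under all costs, must it be easy for online multi-cover?*

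Offline, one can cover in $R$ rounds and delete the purchased sets after each round. This is the augmentation method of Goemans et al. [11], and it loses a factor $O(\log R)$ in the integrality gap. Chekuri, Clarkson and Har-Peled [8] avoid a loss for several geometric systems. Comparisons on a fixed system have also been made for offline capacitated covering [3, 7]. Online, the rounds have to run at the same time, so the second round does not know which sets the first will remove. We know of no earlier online comparison for arbitrary set systems.

We show that the answer is yes for bounded requirements and no in general. For every system and every $R\ge2$, Sections 2 and 3 prove
$$\phi_R=O(\phi_1^2\log R),\qquad \rho_R\le 2^{O(\rho_1\log 2\rho_1)}R^5 .$$
Unlike the earlier bounds, these do not depend on $m$, $n$, the frequencies or the set sizes. They are existence results, and we claim no polynomial running time.

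Section 4 gives the two separations stated in the abstract. There the set cover algorithms are deterministic and work for all costs. The multi-cover lower bounds use unit costs, have $R\le n$, and hold even for fractional algorithms. The lower bound $\Omega(\log m)$ matches the order of the general fractional upper bound in [9].

## 2 A Fractional Algorithm for Multi-cover from Set Cover Algorithms

For a vector $x$ and $G\subseteq\mathcal S$, write $x(G)=\sum_{S\in G}x_S$ and $x(e)=x(\mathcal S_e)$. Inequalities and minima of vectors are coordinatewise, and $\log$ has base 2. The linear program is
$$\min\{c\cdot x:\ x(e)\ge r_e\text{ for all arrived }e,\ \ 0\le x\le1\}.$$
For set cover, the bounds $x\le 1$ can be dropped, and the dual program is
$$\max\Big\{\sum_e y_e:\ \sum_{e\in S}y_e\le c_S\text{ for all }S,\ \ y\ge0\Big\}.$$

There are finitely many input sequences. Hence the fractional algorithms form a compact convex set, and so do the randomized algorithms. By letting the costs outside a subfamily $V$ tend to infinity and taking a limit, we see that a set cover guarantee for all costs also holds on $V$, for the elements that $V$ covers.

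Put $\phi=\lceil\phi_1\rceil$. In the next two lemmas, $\mathcal F_0\subseteq\dots\subseteq\mathcal F_T$, with $T\ge1$, is a filtration of a finite probability space. The first lemma says that a set cover algorithm can compete with a vector that is only likely to be feasible.

**Lemma 1.** *Let $V\subseteq\mathcal S$ be $\mathcal F_0$-measurable, and let $Y\ge0$ be a random vector supported on $V$. Call $e$* likely *at time $t\ge1$ if $\Pr[Y(e)<1\mid\mathcal F_t]\le 1/(4\phi)$. For every positive cost vector $c$, there are adapted vectors $0=a_0\le a_1\le\dots\le a_T\le1$, supported on $V$, such that $a_t(e)\ge1/2$ whenever $e$ is likely at time $t$, and*
$$\mathbb E[c\cdot a_T]\le2\phi\,\mathbb E[c\cdot Y].$$

*Proof.* Run a $\phi$-competitive fractional set cover algorithm on $V$. At time $t$, scan the likely elements, and give an element to the algorithm if its current coverage is below $1/2$. Let $a_t$ be the resulting vector.

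Let $\kappa_e$ be the least cost in $V\cap\mathcal S_e$, and let $\kappa$ be the sum of $\kappa_e$ over the given elements. A given element costs the algorithm at least $\kappa_e/2$, so $\kappa\le2c\cdot a_T$. We can turn $Y$ into a cover of the given elements by paying $\kappa_e$ whenever $Y(e)<1$. The decision to give $e$ at time $t$ is $\mathcal F_t$-measurable. Therefore
$$\mathbb E[c\cdot a_T]\le\phi\Big(\mathbb E[c\cdot Y]+\frac{\mathbb E\kappa}{4\phi}\Big)\le\phi\,\mathbb E[c\cdot Y]+\tfrac12\mathbb E[c\cdot a_T].\qquad\square$$

The second lemma replaces an unknown solution by a part that can be bought online and a part with small coordinates. Its proof uses standard martingale ideas: stopping at a level, as in Gundy [12], and domination by a compensator, as in Lenglart [14].

**Lemma 2.** *Let $X\in[0,1]^{\mathcal S}$ be $\mathcal F_T$-measurable, and let $0<\eta\le1$. There are adapted vectors $0\le p_0\le\dots\le p_T$ and a random vector $Z\in[0,2\eta]^{\mathcal S}$ such that $\mathbb EZ\le\mathbb EX$, $\mathbb Ep_T\le(3+\ln\frac1\eta)\mathbb EX$, and*
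$$\mathbb E\big[X(G)\,\mathbf 1\{Z(G)<b\}\mid\mathcal F_t\big]\le p_t(G)+b\tag{1}$$
*for all $t$, all $G\subseteq\mathcal S$ and all $b>0$.*

*Proof.* Fix $S$ and put $M_t=\mathbb E[X_S\mid\mathcal F_t]$. Let $\tau$ be the first $t\ge0$ with $M_t\ge\eta$, or $\infty$ if there is none. Define
$$A_t=\sum_{u=1}^t\mathbb E[M_u\mathbf 1\{\tau=u\}\mid\mathcal F_{u-1}].$$
Let $\tau'$ be the first $t$ with $A_t\ge\eta$ or $t=T$, and let $\nu_S=\min(\tau,\tau')$. Set
$$z_{t,S}=\mathbb E[M_t\mathbf 1\{\nu_S=t\}\mid\mathcal F_{t-1}],\qquad Z_S=\sum_{t=1}^Tz_{t,S},\qquad p_{t,S}=\max_{\nu_S\le u\le t}M_u,$$
where an empty maximum is 0.

The event $\{\tau'\le t\}$ is $\mathcal F_{t-1}$-measurable. So $z_{t,S}=A_t-A_{t-1}$ for $t<\tau'$, and $z_{t,S}=0$ for $t>\tau'$. Also $z_{t,S}\le M_{t-1}\mathbf 1\{\nu_S\ge t\}<\eta$ for every $t$. Hence $Z_S\le2\eta$. By optional stopping, both $\mathbb EZ_S$ and $\mathbb EA_T$ are at most $\mathbb EX_S$.

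Let $M^*=\max_tM_t$. If $M^*$ and $A_T$ are both below $\eta$, then $\nu_S=T$ and $p_{T,S}=X_S$. Thus in every case
$$p_{T,S}\le X_S+A_T+M^*\mathbf 1\{M^*\ge\eta\}.$$
By Doob's inequality $\Pr[M^*\ge v]\le\mathbb EX_S/v$, the last term has mean at most $(1+\ln\frac1\eta)\mathbb EX_S$.

To prove (1), let $G_0=\{S\in G:\nu_S\le t\}$. For $u>t$, let $I_u$ indicate that $z_{t+1}(G)+\dots+z_u(G)<b$. This indicator is $\mathcal F_{u-1}$-measurable. If $Z(G)<b$, then every $I_u$ is 1. Hence
$$X(G)\mathbf 1\{Z(G)<b\}\le X(G_0)+\sum_{u>t}I_u\sum_{S\in G}X_S\mathbf 1\{\nu_S=u\}.$$
Given $\mathcal F_t$, the first term has mean at most $p_t(G)$. The second has the same mean as $\sum_{u>t}I_uz_u(G)$, which is always below $b$. $\square$

By the minimax theorem, the bound $\phi_R\le\beta$ follows if, for every distribution on sequences, some algorithm has expected cost at most $\beta\,\mathbb E[LP]$. So fix a distribution, and pad its sequences with blanks to length $T=n$. Let $\mathcal F_t$ be generated by the first $t$ entries, and let $X$ be an optimal fractional solution for the whole sequence. Put
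$$\delta=\frac1{24\phi},\qquad\eta=\frac{\delta^2}{8R}.$$
We write $\mathbb E_V$ for the average over a subfamily $V$ that contains each set independently with probability $1/R$.

> 1: Obtain $p_t$ and $Z$ from Lemma 2.
>
> 2: For each integer $0\le i\le\log R$ and each fixed $V\subseteq\mathcal S$, obtain $a_t^{i,V}$ from Lemma 1 with $Y^{i,V}=\frac{2R}{\delta2^i}Z|_V$.
>
> 3: When the $t$-th element arrives, put $u_t=p_t/\delta+24\sum_i2^i\,\mathbb E_V[a_t^{i,V}]$ and output $\min(1,u_t)$.

**Algorithm 2.1:** Fractional multi-cover for a given input distribution.

**Theorem 1.** *For every set system and every $R\ge2$, we have $\phi_R=O(\phi_1^2\log R)$.*

*Proof.* The vectors $u_t$ are adapted and nondecreasing, so the algorithm is online. We prove two claims:

(1) The output is feasible.

(2) Its expected cost is $O(\phi^2\log R)\,\mathbb E[LP]$.

For claim (1), fix the history up to the arrival of $e$ at time $t$. Let $B=\{S\in\mathcal S_e:u_{t,S}\ge1\}$, $G=\mathcal S_e\setminus B$ and $s=r_e-|B|$. Suppose that $e$ is not satisfied. Then $s\ge1$ and $u_t(G)<s$, so $p_t(G)<\delta s$. On every continuation of the history we have $X(G)\ge s$. Inequality (1) with $b=\delta s$ gives
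$$\Pr[Z(G)<\delta s\mid\mathcal F_t]\le2\delta .$$

Choose $i$ with $2^i\le s<2^{i+1}$. Consider a fixed $Z$ with $Z(G)\ge\delta s$. Over the choice of $V$, the sum $Z(G\cap V)$ has mean $Z(G)/R$ and variance at most $2\eta Z(G)/R$. By Chebyshev's inequality, it is below half its mean with probability at most $8\eta R/\delta=\delta$. Otherwise $Y^{i,V}(G)\ge1$. Thus
$$\mathbb E_V\Pr[Y^{i,V}(G)<1\mid\mathcal F_t]\le3\delta=\frac1{8\phi}.$$

By Markov's inequality, the inner probability is at most $1/(4\phi)$ with probability at least $1/2$ over $V\cap G$. Independently, $V\cap B=\emptyset$ with probability at least $(1-1/R)^{R-1}>1/3$. When both events occur, $e$ is likely and $a_t^{i,V}(G)=a_t^{i,V}(e)\ge1/2$. Therefore $u_t(G)\ge24\cdot2^i/12>s$, a contradiction.

For claim (2), note that $\mathbb E_V\mathbb E[c\cdot Y^{i,V}]\le\frac2{\delta2^i}\mathbb E[LP]$. The two lemmas give
$$\mathbb E[c\cdot u_T]\le\frac{3+\ln(1/\eta)+96\phi(1+\log R)}{\delta}\,\mathbb E[LP]=O(\phi^2\log R)\,\mathbb E[LP].\qquad\square$$

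## 3 A Randomized Algorithm for Multi-cover from Set Cover Algorithms

Independent rounding of Theorem 1 loses a factor that grows with the system. Instead, we color the sets at random and run one set cover algorithm per color. This fails for elements whose fractional coverage is concentrated in few colors. There may be many such elements, but we show that their LP value is small, so we can recurse on them.

Put $\mu=64\phi$, $\ell=256\phi$ and $\lambda=2^{\ell-1}\mu$. We apply Lemma 1 to two experiments of the same form. At time $j=1,\dots,\ell$, a family $W_j$ of *living* sets is revealed. A living set survives to the next time with probability $1/2$, using a fresh coin, and dead sets never return. We take $Y=(2/\mu)\mathbf 1_H$ for a random family $H\subseteq V$. Both experiments use the following facts.

**(F1)** Let $\mathcal G$ be information that is independent of $H$ given $\mathcal F_j$. Suppose that, given $\mathcal G$, the count $|H\cap\mathcal S_e|$ is a sum of independent indicators with total mean at least $\mu$. By Chebyshev's inequality, $\Pr[Y(e)<1\mid\mathcal G]\le4/\mu=1/(16\phi)$. By Markov's inequality, $e$ is then likely at time $j$ with probability at least $3/4$ given $\mathcal G$.

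**(F2)** Given $\mathcal F_i$, a set is alive at no more than two times $j\ge i$ in expectation. Applying this to each increment $a_i-a_{i-1}$ gives
$$\sum_{j=1}^{\ell}\mathbb E\sum_{S\in W_j}c_Sa_{j,S}\le2\,\mathbb E[c\cdot a_\ell]\le4\phi\,\mathbb E[c\cdot Y].$$

**Lemma 3.** *We have $\phi_1\le4\rho_1\ln(4\rho_1)$. Moreover, $OPT\le2\lambda\cdot LP$ for every set cover instance on the system.*

*Proof.* Run a $\rho_1$-competitive algorithm, and let $\bar a$ be its vector of purchase probabilities. Give it an arriving element $e$ only if $\bar a(e)<1/2$, and output $\min(1,2\bar a)$. The given sequence does not depend on the algorithm's coins. As in Lemma 1, we have $\kappa\le2c\cdot\bar a$.

To bound the optimum for the given elements, take an optimal fractional cover $x$. Choose each $S$ independently with probability $\min(1,x_S\ln4\rho_1)$, and add a cheapest set for each missed element. The expected cost is at most $\ln(4\rho_1)LP+\kappa/(4\rho_1)$. Hence $c\cdot\bar a\le\rho_1\ln(4\rho_1)LP+c\cdot\bar a/2$, which proves the first statement.

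For the second statement, fix the costs. Choose a nonempty $F\subseteq\mathcal U$ that maximizes $g=OPT(F)/LP(F)$, and let $x$ be an optimal fractional cover of $F$. Call $S$ *heavy* if $\lambda x_S\ge1$. Put each other set in $W_1$ independently with probability $\lambda x_S$, and let no further sets become alive. Apply Lemma 1 with $V=W_1$ and $H=W_\ell$, where $\mathcal F_j$ is generated by $V,W_1,\dots,W_j$. Then $\mathbb E[c\cdot Y]\le2c\cdot x$.

Let $C_j$ consist of the heavy sets and $W_1\setminus W_j$. Let $F_j$ be the part of $F$ that $C_j$ does not cover. Given $C_j$, the sets containing an element $e\in F_j$ lie in $H$ independently, each with probability at least $\mu x_S$. So (F1) gives $\mathbb E[a_j(e)\mid C_j]\ge1/4$. Also $V\cap\mathcal S_e\subseteq W_j$. Weighting by an optimal dual solution for $F_j$, we obtain
$$\tfrac14\mathbb E[LP(F_j)]\le\mathbb E\sum_{S\in W_j}c_Sa_{j,S}.$$
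By (F2), some $j$ has $\mathbb E[LP(F_j)]\le32\phi\,c\cdot x/\ell=LP(F)/8$. The expected cost of $C_j$ is at most $\lambda\,LP(F)$. Thus $g\le\lambda+g/8$, and so $g\le2\lambda$. $\square$

It follows that every subfamily has a randomized set cover algorithm whose expected cost is at most $2\lambda\rho_1$ times the fractional optimum in that subfamily.

**Lemma 4.** *Let $K\ge1$ be an integer, and put $\pi=1/(8\lambda\ell K)$, $k=\pi^{-2}$ and $\epsilon=1/(8\lambda R)$. Fix $q\in[0,\epsilon]^{\mathcal S}$, and color the sets independently and uniformly with $k$ colors. Call $e$* lopsided *if $q(\mathcal S_e\cap P)\ge1$ for some color class $P$. The LP with requirement $R$ on all lopsided elements has expected value at most $2R\,c\cdot q/K$.*

*Proof.* For a color class $P$, let $\Lambda(P)$ be the minimum of $c\cdot x$ over $x\ge0$ subject to
$$x(\mathcal S_e\setminus B)\ge1\quad\text{whenever }\ |B|<R,\quad q(e)\le K,\quad 1\le q(\mathcal S_e\cap P)<2 .$$
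These constraints are a weak form of the knapsack-cover inequalities [6]. They can be satisfied, since $q(e)\ge1$ forces $|\mathcal S_e|>R$. For any solution $x$, the vector $\min(1,Rx)$ covers each of these elements $R$ times. Indeed, either $R$ of its coordinates in $\mathcal S_e$ equal 1, or we can take $B$ to be those that do.

Write $\Lambda=\mathbb E\Lambda(P)$. We shall prove
$$\Lambda\le\pi^2\,c\cdot q/(2K).\tag{2}$$
This implies the lemma. Apply (2) to all $k$ colors and all vectors $q/2^i$ with $i\ge0$. The lopsided elements with $q(e)\le K$ are then covered at expected cost at most $R\,c\cdot q/K$. The vector $Rq/K\le1$ covers the others.

*New costs.* Let $y^P_{e,B}$ be an optimal dual solution for $\Lambda(P)$. Its load on $S$ is
$$g_S(P)=\sum_{(e,B):\,S\in\mathcal S_e\setminus B}y^P_{e,B}\le c_S .$$
Put $\gamma_S=\mathbb E[g_S(P)\mid S\in P]$. Every constraint has $q(\mathcal S_e\cap P)<2$, so
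$$\pi^2\sum_Sq_S\gamma_S=\mathbb E\sum_{S\in P}q_Sg_S(P)\le2\Lambda .\tag{3}$$
Define $c'_S=\pi(\gamma_S+4\lambda\pi c_S)$.

*The experiment.* Independently, each set is born at time 1 with probability $\pi$, at each time $2,\dots,\ell$ with probability $\pi/2$, and otherwise never. By induction, $\Pr[S\in W_j]=\pi$ for every $j$. A set that is ever born is put in $V$ with probability $\lambda q_S$, using a separate coin. Let $H=V\cap W_1\cap W_\ell$, and let $\mathcal F_j$ be generated by $V,W_1,\dots,W_j$. Apply Lemma 1 with the costs $c'$. Here $\mathbb E[c'\cdot Y]=2\pi\,c'\cdot q$.

For the analysis, form $P_j$ by keeping each set of $W_j$ with probability $\pi$, using fresh coins. Then $P_j$ is distributed as $P$. Condition on $P_j$, and consider a constraint $(e,B)$ of $\Lambda(P_j)$. Each $S\in P_j$ lies in $H$ with probability $2^{1-\ell}\lambda q_S=\mu q_S$. By (F1), $e$ is likely at time $j$ with probability at least $3/4$.

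A set outside $P_j$ is born with conditional probability at most $\ell\pi$. Hence the inclusion $V\cap\mathcal S_e\subseteq P_j\setminus B$ fails with probability at most $\lambda\epsilon R+\lambda K\ell\pi=1/4$. So $a_j((\mathcal S_e\setminus B)\cap P_j)$ has conditional mean at least $1/4$. Weighting by $y^{P_j}$ gives
$$\frac\Lambda4\le\mathbb E\sum_{S\in P_j}g_S(P_j)a_{j,S}=\pi\,\mathbb E\sum_{S\in W_j}\bar g_S\,a_{j,S},\tag{4}$$
where $\bar g_S=\mathbb E[g_S(P_j)\mid W_j,\,S\in P_j]$.

*Bounding the loads.* Given $S\in W_j$, the variable $\bar g_S$ has mean $\gamma_S$ and variance at most $\pi\gamma_Sc_S$. To see this, expand $g_S(P_j\cup\{S\})$ in products of the standardized indicators of $S'\in P_j$, for $S'\ne S$. Conditioning on $W_j$ replaces each factor by $\sqrt{\pi/(1+\pi)}$ times the standardized indicator of $S'\in W_j$. So the variance, which was at most $\gamma_Sc_S$, is multiplied by at most $\pi$.

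The inequality $(v-d)^+\le v^2/(4d)$ now gives
$$\mathbb E[(\bar g_S-c'_S/\pi)^+\mid S\in W_j]\le\gamma_S/(16\lambda).$$
Also $\mathbb E[a_{j,S}\mid W_j]\le\lambda q_S$, because $a_j\le1$ is supported on $V$. Thus replacing $\pi\bar g_S$ by $c'_S$ in (4) loses at most $\pi^2\sum_Sq_S\gamma_S/16$, which is at most $\Lambda/8$ by (3). We conclude that $\Lambda/8\le\mathbb E\sum_{S\in W_j}c'_Sa_{j,S}$.

Summing over $j$ and using (F2) and (3),
$$32\phi\Lambda=\frac{\ell\Lambda}8\le8\phi\pi\,c'\cdot q\le16\phi\Lambda+32\phi\lambda\pi^3\,c\cdot q .$$
Hence $\Lambda\le2\lambda\pi^3c\cdot q$, which implies (2). $\square$

Take $K=\lceil8R^2\phi_R\rceil$, with $k$ and $\epsilon$ as in Lemma 4. The algorithm has levels $1,2,\dots$, and every element arrives at level 1. Each level has its own $\phi_R$-competitive fractional multi-cover algorithm, its own random $k$-coloring, and a randomized set cover algorithm for each color class. All coins are independent. A level handles an element $e$ as follows.

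> 1: Give $e$ to the fractional algorithm. Let $x$ be its vector, and put $q=\min(2Rx,\epsilon)$.
>
> 2: Buy all sets with $q_S=\epsilon$. If at least $r_e$ of them contain $e$, stop.
>
> 3: If $e$ is lopsided for $q$, pass $e$ to the next level and stop.
>
> 4: Give $e$ to the set cover algorithm of each class $P$ with $q(\mathcal S_e\cap P)\ge R/k$, and buy the sets that these algorithms buy.

**Algorithm 3.1:** One level of the randomized multi-cover algorithm.

**Theorem 2.** *For every set system and every $R\ge2$, we have $\rho_R\le2^{O(\rho_1\log2\rho_1)}R^5$.*

*Proof.* First, a level satisfies every element that it does not pass on. If line 4 is reached, the sets of $\mathcal S_e$ with $q_S<\epsilon$ have $x$-mass at least 1, so $q(e)\ge2R$. The classes not used in line 4 contribute at most $R$ to $q(e)$, and each used class contributes less than 1. So at least $R$ classes are used, and they supply different sets.

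Second, we bound the cost. Let $LP_j$ be the multi-cover LP value of the elements that reach level $j$, and condition on their sequence. The final vector $q$ of this level is then fixed, and $c\cdot q\le2R\phi_RLP_j$. Since $q$ only increases, every element passed on is lopsided for the final $q$. By Lemma 4, $LP_{j+1}$ has conditional mean at most $LP_j/2$. Thus $\sum_j\mathbb E[LP_j]\le2LP$. A level that is reached has $LP_j\ge\min_Sc_S$, so almost surely only finitely many levels are reached.

Line 2 costs at most $c\cdot q/\epsilon$ in total. The input of the algorithm for a class $P$ does not depend on that algorithm's coins, and $(k/R)q|_P$ covers this input. By Lemma 3, line 4 has expected cost at most $2\lambda\rho_1(k/R)\,c\cdot q$. Hence the ratio is at most
$$4R\phi_R\,(8\lambda R+2\lambda\rho_1k/R)\le2^{O(\phi)}\rho_1R^4\phi_R^3 .$$
Theorem 1 and the first part of Lemma 3 complete the proof. $\square$

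## 4 Set Systems That Separate Multi-cover from Set Cover

We construct systems whose elements form layers of very different sizes. The requirements make all layers equally expensive to serve. In set cover, however, small layers are negligible, and the elements requested from large layers overlap very little. The first of our two systems borrows its doubly exponential scales from the random graphs of Pyber, Rödl and Szemerédi [15].

Let $L=2^h$ with $h\ge3$. Take a rooted tree whose leaves are $1,\dots,L$ in order, and identify each node with its interval of leaves. Give each node $I$ a power of two $n_I$, such that $n_J\le n_I$ for each child $J$ of $I$, and $n_{j+1}\ge2n_j$ for the leaves.

Put $\Gamma_I=\{\min I,\dots,\max I+h-1\}$. A *cell* at $I$ is a pair $(w,v)$ with a *label* $w\in\{0,1\}^{\Gamma_I}$ and $v\in[n_I]$. So there are $N_I=2^{|I|+h-1}n_I$ cells at $I$. For each child $J$ and each $w$, choose a map $f_{J,w}:[n_I]\to[n_J]$ whose fibers have equal size, and put
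$$f_J(w,v)=(w|_{\Gamma_J},\,f_{J,w}(v)).$$

The elements are the cells at the leaves. *Layer* $j$ consists of the $Ln_j$ cells at leaf $j$. A cell *contains* the elements reached from it by these maps, one in each layer below its node. The sets are the cells at the root. Among the cells at $I$ with label $w$, a fraction $1/n_j$ contain any given element of layer $j\in I$ whose label agrees with $w$. None contains an element whose label disagrees with $w$.

We use two trees.

- **The star.** All leaves are children of the root. Put $D_j=2^{2L\cdot5^{L-j}}$, $m=D_1^2$, $n_j=m/D_j$ and $n_{\rm root}=m/2^{L+h-1}$. Then $L=\Theta(\log\log m)$.
- **The complete binary tree.** Put $n_I=2^{\max I}$. Then $m=2^{2L+h-1}$, so $L=\Theta(\log m)$.

For a cell $z$ at an inner node $I$ and a set $E$ of elements, let $d_E(z)$ count the children $J$ such that $f_J(z)$ contains an element of $E$. For $j\in I$, put $t(I,j)=n_j^4/(128|I|N_I^3)$.

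**Lemma 5.** *The maps can be chosen so that the following holds for every inner node $I$ and every $j\in I$. If $E$ consists of at most $t(I,j)$ elements from the layers $j,\dots,\max I$, then*
$$\sum_{z\text{ at }I}(d_E(z)-1)^+\le2|E|.\tag{5}$$

*Proof.* Work from the leaves upward. At $I$, choose the maps $f_{J,w}$ independently and uniformly among those with equal fibers. Fix $j$ and $E$ with $s=|E|\ge1$. Put $N=N_I$, $D=N/n_j$ and $\beta=s/n_j$. Let $\beta_J$ be the number of elements of $E$ below $J$, divided by $n_j$, so that $\sum_J\beta_J=\beta$.

Call a pair $(z,J)$ a *hit* if $f_J(z)$ meets $E$. Each map samples without replacement. So any specified distinct pairs are all hits with probability at most the product of their values $\beta_J$.

If (5) fails, we can select $i\le2s$ cells, and $d_z\ge2$ hits at each of them, with $\sum_z(d_z-1)=2s$. The probability of this is at most
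$$\sum_{i=1}^{2s}\binom Ni\binom{2s-1}{i-1}\beta^{2s+i}\le(12D^2\beta^2)^s,$$
because $\binom Ni\beta^i\le D^is^i/i!\le D^{2s}3^s$.

At most $N$ elements lie below $I$, so there are at most $\binom Ns\le(3D/\beta)^s$ choices of $E$. Also $\beta\le1/(128|I|D^3)$. Summing over $E$, $s$ and $j$, the failure probability is at most
$$|I|\sum_{s\ge1}\Big(\frac{36}{128|I|}\Big)^s<1.\qquad\square$$

Fix such maps, and let the costs be arbitrary. Let $\theta_e$ be the least cost in $\mathcal S_e$, rounded down to an integer power of two. For a cell $z$, let $c(z)$ be the least cost of a set that contains all elements of $z$.

For each value $\theta$, the set cover algorithm records the elements with $\theta_e=\theta$ that are uncovered on arrival. It places them, in arrival order, in *batches* of capacities $1,2,4,\dots$. We call $\theta$ the *price* of these batches. For a batch $E$ of capacity $T$ and an inner node $I$, let $E_I$ consist of the elements of $E$ in layers $j\in I$ with $t(I,j)\ge T$. Every subset of $E_I$ satisfies (5). For a cell $z$ at $I$, define its excess and its account by
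$$\mathrm{ex}_E(z)=|z\cap E_I|-\max_J|f_J(z)\cap E_I|,\qquad \mathrm{acc}(z)=\sum_E\mathrm{price}(E)\,\mathrm{ex}_E(z).$$

> 1: When $e$ arrives, do nothing if it is already covered.
>
> 2: Otherwise, buy a cheapest set containing $e$, and add $e$ to its batch.
>
> 3: For each cell $z$ at an inner node whose account has just reached or passed $c(z)$, buy a cheapest set containing all elements of $z$.

**Algorithm 4.1:** Deterministic set cover on the constructed systems.

**Theorem 3.** *For each of the following statements there are set systems with arbitrarily large $m$, and requirements whose maximum $R$ satisfies $m^{1/4}\le R\le n$, for which it holds.*

*(a) $\phi_1,\rho_1\le192$, while $\phi_R,\rho_R=\Omega(\log\log m)$.*

*(b) $\phi_1,\rho_1=O((\log\log m)^5)$, while $\phi_R,\rho_R=\Omega(\log m)$.*

*The upper bounds are achieved by a deterministic algorithm against $LP$. The lower bounds hold with unit costs, even for fractional algorithms against $OPT$.*

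*Proof.* We use the star for (a) and the binary tree for (b). Let $\Pi$ be the sum of $\theta_e$ over all recorded elements. The theorem follows from three claims:

(1) For suitable requirements and unit costs, every fractional multi-cover algorithm has ratio at least $L/3$ against $OPT$.

(2) Algorithm 4.1 pays at most $4\Pi$ on the star, and $O(h^2)\Pi$ on the binary tree.

(3) We have $\Pi\le48\,LP$ on the star, and $\Pi=O(h^3)LP$ on the binary tree.

**Claim (1).** Put $Q=n_{\rm root}$, and give the elements of layer $j$ the requirement $Q/n_j$. For both trees, $R=Q/n_1$ lies between $m^{1/4}$ and $n$. Choose a uniformly random root label $w$. In phase $j=1,\dots,L$, present the $n_j$ elements of layer $j$ with label $w|_{\Gamma_j}$. The $Q$ sets with label $w$ satisfy all these requests, so $OPT\le Q$.

Summing the constraints of phase $j$ shows that, after this phase, the algorithm has mass at least $Q$ on the sets whose labels agree with $w$ on $\Gamma_j$. During phase $i\le j$, the last $\min(j-i,h)$ bits of $w|_{\Gamma_j}$ are still hidden. So mass bought in phase $i$ is counted in an expected number of phases that is at most
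$$\sum_{j=i}^L2^{-\min(j-i,h)}\le2+L2^{-h}=3.$$
The expected cost is therefore at least $LQ/3$. This also applies to randomized algorithms, since their purchase probabilities form a fractional algorithm.

**Claim (2).** Line 2 costs at most $2\Pi$, and line 3 costs at most $\sum_z\mathrm{acc}(z)$. On the star, $\mathrm{ex}_E(z)=(d_{E_I}(z)-1)^+$. So (5) gives $\sum_z\mathrm{acc}(z)\le2\Pi$.

On the binary tree, $\mathrm{ex}_E(z)$ is the smaller of the counts in the two children. For an integer $1\le i\le L$, keep each element of $E_I$ independently with probability $1/i$. If $\mathrm{ex}_E(z)\ge i$, both children of $z$ keep an element with probability greater than $1/3$. Applying (5) to the sample and taking expectations, at most $6|E_I|/i$ cells at $I$ have $\mathrm{ex}_E(z)\ge i$. Hence $\sum_{z\text{ at }I}\mathrm{ex}_E(z)=O(h)|E_I|$. Each element lies below $h$ inner nodes, so $\sum_z\mathrm{acc}(z)=O(h^2)\Pi$.

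**Claim (3).** The account of $z$ increases only when an element $e$ of $z$ is recorded, and then by at most $\theta_e\le c(z)$. Once it reaches $c(z)$, all elements of $z$ are covered. Therefore
$$\mathrm{acc}(z)\le2c(z).\tag{6}$$

We now build a dual solution. For each price $\theta$ that occurs, take its last full batch $E$, with capacity $T$. Fewer than $4T$ elements are recorded at this price. Let $a$ be the least index such that the layers $1,\dots,a$ together have more than $T/2$ elements. Then $T<4Ln_a$, and at least half of $E$ lies in the layers $a,\dots,L$. Put $y_e=\theta$ on this part of $E$. After doing so for every price, put $y_e=0$ elsewhere. We get $\sum_ey_e\ge\Pi/8$.

It remains to bound the load $\sum_{e\in S}y_e$ of a set $S$. Only prices $\theta\le c_S$ contribute, and these prices sum to at most $2c_S$.

*The star.* For $j>a$ we have
$$t({\rm root},j)\ge\frac{n_aD_{a+1}}{128L}\ge4Ln_a>T,$$
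since $D_a=D_{a+1}^5$ and $D_{a+1}\ge2^{2L}\ge512L^2$. So $S$ contains at most $1+\mathrm{ex}_E(S)$ elements of $E$ in the layers above $a$, and at most one in layer $a$. By (6), its load is at most $4c_S+\mathrm{acc}(S)\le6c_S$. Weak duality gives $\Pi\le48\,LP$.

*The binary tree.* Here $T<2^{a+h+2}$ and $t(I,\min I)\ge2^{\min I-6|I|-4h-1}$. Call an inner node $I$ *active* if
$$\min I\ge a+6|I|+5h+3 .$$
For an active node, $E_I$ contains all elements of $E$ below $I$. The inner descendants of an active node are active, and the root is not active.

Among the inner nodes of size $2^i$ that meet $[a,L]$, at most $8+(5h+3)/2^i$ are inactive. This is $O(h)$ nodes in total. Their children therefore include $O(h)$ nodes that cover $[a,L]$, each of which is a leaf or is active.

Let $z$ be the cell reached from $S$ at an active node. Then
$$\theta|z\cap E|\le\mathrm{acc}(z)+\max_J\theta|f_J(z)\cap E|.$$
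Every cell reached from $S$ has $c(z)\le c_S$. Iterating down to a leaf and using (6), we obtain $\theta|z\cap E|\le(2h+1)c_S$. So each price contributes $O(h^2)c_S$ to the load.

There are $h$ prices in $(c_S/L,c_S]$. All smaller prices together contribute at most $2c_S$, since $|S|=L$. The load is thus $O(h^3)c_S$, and weak duality proves the claim. $\square$

In part (b), $\log R=\Theta(\log m)$. So no bound of the form $\phi_R=O(\phi_1^C(\log R)^{1-\varepsilon})$ holds for constants $C,\varepsilon>0$. Repeated sets play no role in the separations. Adding a private element to every set makes the sets distinct, and raises the set cover ratios by at most 1.

## 5 Conclusion

On a class of set systems, a constant ratio for online set cover under all costs implies a constant ratio for online multi-cover with bounded requirements. With unbounded requirements the implication is false. For fractional algorithms, the factor $\log R$ is optimal up to powers of $\log\log R$ among bounds that are polynomial in $\phi_1$.

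We have not determined whether $\phi_1^2$ can be replaced by $\phi_1$ in Theorem 1, or whether $\rho_R$ is polynomial in $\rho_1$ and $\log R$. For systems with $\phi_1=O(1)$, the worst-case growth of $\phi_R$ lies between $\log\log R$ and $\log R$, and its exact order is open.
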